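# Mechanism shift in classification without target labels: a trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the label and the features of a classification problem form a Bayesian network, and that a known set of its conditional distributions changes between a labelled source and an unlabelled target. For every graph and every such set, we determine whether the target posterior class probabilities can be learned, and whether a polynomial rate is attainable. The features are assumed to be continuous and the conditional densities generic. Exactly three cases occur. Either the posterior is not identifiable, or it can be estimated consistently but at no locally uniform polynomial rate, or it can be estimated at the same rate as if the target sample were labelled. A graphical test that runs in polynomial time tells the cases apart.

## 1. Introduction

Dataset shift can be described by naming the conditional distributions, or *mechanisms*, of a Bayesian network that change. This description goes back to Storkey [26], Pearl and Bareinboim [21] and Schölkopf et al. [23]. It raises a basic question: for which graphs and which sets of changing mechanisms can a classifier be adapted without target labels, and how much data does this take?

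Answers are known for particular patterns such as covariate shift, label shift and sparse joint shift. To our knowledge, no necessary and sufficient condition is known that covers these patterns and applies to arbitrary graphs. We give one for a categorical label and continuous features. The contributions are the following:

- We determine which target mechanisms are generically identifiable (Theorem 4.5). This yields a necessary and sufficient condition for identifiability of the target posterior (Corollary 4.9).
- We find a configuration in the graph, called a *relay*, which is the only obstruction to stable identification (Theorems 4.10 and 5.1).
- We prove a gap in the attainable rates (Theorem 5.1). An identifiable problem without a relay is learnable at the supervised minimax rate. With a relay, no polynomial rate is attainable locally uniformly.
- We show that adaptation at the supervised rate can be possible when all mechanisms but one change, so that the density ratio depends on the label and on every feature (Example 4.3).

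Section 2 reviews earlier work and Section 3 specifies the model. Identifiability and stability are treated in Section 4, and estimation in Section 5. Appendix A lists the standard tools we use. The longer proofs are collected in Appendix B.

## 2. Related work

The closest results concern fixed patterns of shift:

- **Covariate shift** (Shimodaira [24]). The posterior does not change.
- **Label shift.** The target is identified by inverting a confusion matrix (Saerens et al. [22], Lipton et al. [17]). Maity et al. [18] found nonparametric minimax rates.
- **Sparse joint shift** (Chen et al. [4]). The density ratio depends on the label and on some of the features. Chen et al. and Tasche [27] give sufficient rank conditions for identifiability. They need no graph and allow the shifted features to be unknown. Step 1 in our proof of Theorem 4.5 is the conditional confusion matrix argument of [27, Lemma 4.6 and Theorem 4.7].

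For general graphs, Correa and Bareinboim [5] study when the target posterior is determined for *all* distributions compatible with a diagram, with hidden confounders allowed. By that standard even label shift is unidentifiable, because two classes may have the same feature distribution. Zhang et al. [30] treat adaptation as inference in a graphical model. Ng et al. [20] obtain sufficient conditions when the changes are finite-dimensional. Javidian [12] and Kostin et al. [14] study Gaussian or linear models.

In the target, the label is a hidden variable, so work on finite mixtures is also relevant. Three conditionally independent views identify a mixture (Kruskal [15], Allman et al. [1]), while two do not (Hall and Zhou [9]). Results for dependent features include [8, 11, 13, 25]. Allman et al. [2] classify small binary networks and ask for graphical rules that say which parameters are identifiable. Their question concerns finite state spaces. Theorem 4.5, with all mechanisms shifted, answers its analogue for continuous features. Our four-point identities are related to those in [2, Theorem 4] and [11].

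Our genericity condition strengthens the completeness condition of nonparametric instrumental regression (Newey and Powell [19]), whose genericity was studied by Andrews [3]. Slow rates caused by smoothing operators are familiar in that literature (Hall and Horowitz [10]).

## 3. Setting

**Assumption 3.1.** *$G$ is a known directed acyclic graph on a finite set $V\cup\{Y\}$ in which $Y$ has at least one neighbour.*

1. *The label $Y$ takes values in $\{1,\dots,k\}$ with $k\ge2$. Each feature $X_v$, $v\in V$, takes values in $[0,1]$.*
2. *A mechanism is a strictly positive, continuous conditional density of a node given its parents. The set of tuples of mechanisms is $\Theta$. The source and target densities are the products of tuples $\sigma\in\Theta$ and $\theta\in\Theta$.*
3. *A set $S\subset V\cup\{Y\}$ of shifted nodes is known. The other nodes are invariant: $\sigma_v=\theta_v$ for $v\notin S$.*

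Let $c_1,\dots,c_r$ be the children of $Y$ in topological order. Give $Y$ the *index* $0$ and $c_j$ the index $j$. The *scope* of an index is the set of features that appear in its mechanism:
$$A_0=\mathrm{pa}(Y),\qquad A_j=(\{c_j\}\cup\mathrm{pa}(c_j))\setminus\{Y\}.$$
Define
$$M_j=\bigcup_{i\le j}A_i,\qquad F_j(x,y)=\prod_{i\le j}\theta_i(x,y),\qquad T_j(x)=\sum_yF_j(x,y).$$
By acyclicity,
$$c_j\notin A_i\ \text{ for } i<j,\qquad\text{and hence}\qquad \int F_j\,dx_{c_j}=F_{j-1}.\tag{1}$$
The target posterior is $\kappa_\theta=F_r/T_r$.

We often omit the argument $x$. We treat $F_j$ as a row vector and $\theta_j$ as a column vector indexed by $y$. Primes mark the objects belonging to another tuple $\theta'$. The symbol $\|\cdot\|$ is the $L^2$ norm for Lebesgue and counting measure, and $\subset$ allows equality.

**Definition 3.2.** A tuple $\theta'\in\Theta$ is *compatible* with $\theta$ if it has the same feature density and the same invariant mechanisms. A quantity is *identifiable at $\theta$* if it takes the same value at all compatible tuples.

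A mechanism that does not involve $Y$ is a conditional density of observed variables, so it is identifiable. Dividing the feature density by these mechanisms leaves $T_r$. We therefore ignore them. Compatibility then means that $T'_r=T_r$ and that $\theta'_j=\theta_j$ for all invariant indices $j$. By (1), it implies $T'_j=T_j$ for every $j$.

Some non-degeneracy condition is needed, as it is for label shift. For $d\in M_r$ and $t\in[0,1]$, define the *slice*
$$\xi_d(t)=\big(\theta_l|_{x_d=t}\big)_{l:\,d\in A_l}.$$
It is a continuous function on the disjoint union $K_d$ of the sets $[0,1]^{A_l\setminus\{d\}}\times\{1,\dots,k\}$. Let $\Sigma_d$ be the set of positive continuous functions on $K_d$ with the normalisations that slices have. That is, component $0$ sums to one over $y$, and component $l\ge1$ integrates to one over $x_{c_l}$ unless $c_l=d$. A *polynomial* in $\xi$ is a finite sum $\sum_m\int\xi^{\otimes m}\,d\mu_m$, where $\mu_m$ is a finite signed measure on $K_d^m$.

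**Definition 3.3.** The tuple $\theta$ is *rich* if

1. for each $d\in M_r$, every polynomial that vanishes at all $\xi_d(t)$, $t\in[0,1]$, vanishes on $\Sigma_d$, and
2. the $k$ functions $\theta_0(\cdot,y)$ are distinct.

We use richness as follows. Suppose that an identity is polynomial in the slice, has coefficients that do not depend on $x_d$, and holds for all $x_d$. Then it remains true when components of the slice are exchanged for others. In particular, at finitely many distinct points of the slice, the vectors $(\theta_l(x,y))_y$ may be kept or replaced by arbitrary positive probability vectors. We call this *varying $d$*.

**Proposition 3.4.**

1. *For each $m\in\{0,1,\dots,\infty\}$, the rich tuples are residual among the $C^m$ tuples in the $C^m$ topology.*
2. *Let the $\theta_l(\cdot,y)$ be obtained by exponentiating and normalising independent Brownian sheets on $[1,2]^{A_l}\cong[0,1]^{A_l}$ (standard normal variables if $A_l=\emptyset$). Then $\theta$ is almost surely rich.*

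The proof is in Appendix B. Richness is required only of the true tuple. Its competitors range over all of $\Theta$.

## 4. Analyses of mechanism shift

### 4.1. Three types of shift

Call two indices *adjacent* if neither of their scopes contains the other. By (1), indices $i<j$ are adjacent exactly if $A_i\not\subset A_j$. A *triangle* consists of three pairwise adjacent indices. A *chain* is a possibly empty set of indices with nested scopes. The connected components of the adjacency graph are called *blocks*.

If $i<l<j$ and $i$ is adjacent to $j$, then $l$ is adjacent to at least one of them. So blocks are intervals. An index $i$ is the last of its block exactly if $M_i\subset A_j$ for all $j>i$.

**Definition 4.1.** A block is *rigid* if it contains an invariant index or a triangle. An index $l\ge1$ is a *relay* if

1. $A_l=M_l$, and $c_l\in A_j$ for all $j>l$, and
2. the indices $l,\dots,r$ are all shifted and contain no triangle.

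**Definition 4.2.** The pair $(G,S)$ is *unidentifiable* if all indices are shifted or the last block is not rigid. Otherwise it is *ill-posed* if there is a relay, and *well-posed* if there is none.

These conditions can be checked in polynomial time by comparing scopes. The theorems below justify the names.

**Example 4.3.** Let $X_1\to X_2\to\dots\to X_r$, and let $Y$ be a parent of every feature. Suppose that all nodes except $X_1$ are shifted. The scopes are $\emptyset,\{1\},\{1,2\},\{2,3\},\dots$

- For $r=2$, the last block is $\{2\}$, which is not rigid. The pair is unidentifiable.
- For $r=3$, the last block $\{1,2,3\}$ is rigid and $2$ is a relay. The pair is ill-posed.
- For $r\ge4$, the last block $\{1,\dots,r\}$ is rigid and there is no relay. The pair is well-posed.

In each case the density ratio in general depends on the label and on all features, so the shift is not sparse in the sense of [4].

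**Remark 4.4.** Suppose that some $d\in M_r$ lies only in invariant scopes. This covers covariate shift, label shift, and sparse joint shift for a fixed set of features that does not contain $M_r$. Then $(G,S)$ is well-posed.

To see this, let $d\in A_i$. Either $r$ is invariant or $r$ is adjacent to $i$, so the last block is rigid. A relay $l$ would satisfy $l>i$ and hence $d\in A_l$, although $l$ is shifted.

### 4.2. Identifiability

**Theorem 4.5.** *Let $\theta$ be rich. Let $\rho$ be the last index of the last rigid block, with $\rho=-1$ if no block is rigid.*

1. *For every compatible $\theta'$ there is a permutation $\pi$ with $\theta'_j(x,y)=\theta_j(x,\pi(y))$ for all $j\le\rho$. If some index is invariant, $\pi$ is the identity.*
2. *For every $j>\rho$ there is a continuous path of compatible tuples $\theta^\varepsilon$ with $\theta^0=\theta$ and $\theta_j^\varepsilon\ne\theta_j$ for small $\varepsilon\neq0$. If $\theta$ is $C^m$, the path is continuous in $C^m$.*

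The proof, in Appendix B, builds on three lemmas. For a set $J$ of positive indices, $dx_J$ denotes integration over all $x_{c_l}$ with $l\in J$.

**Lemma 4.6.** *Let $\theta$ be rich, let $h=\prod_{l\in I}\theta_l$ for a set $I$ of indices, and let $d\in A_i$ for some $i\in I$.*

1. *For every value of the other coordinates, the $k$ functions $x_d\mapsto h(x,y)$ are linearly independent. There is a continuous $h^*$, with the same arguments as $h$, such that $\int h(y)h^*(y')\,dx_d=\mathbf 1\{y=y'\}$.*
2. *Let $J\subset I$ consist of indices $l>i$ with $d\in A_l$. Let $\varphi(x,y)$ be continuous and not depend on $x_d$. If $\sum_y\int h(y)\varphi(y)\,dx_J=0$ everywhere, then $\varphi=0$.*

**Proof.** (1) Suppose that $\sum_y\alpha_yh(y)=0$ for all $x_d$. By varying $d$, we may replace $\theta_i(x,\cdot)$ by any positive probability vector. Hence $\alpha=0$. To obtain $h^*$, multiply $h$ by the inverse of its Gram matrix.

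(2) By (1) of Section 3, $d\neq c_l$ for $l\in J$. Vary $d$ and replace each $\theta_l$, $l\in J$, by densities of $x_{c_l}$ alone that concentrate at a prescribed point. In the limit, $\sum_y\varphi(y)\prod_{l\in I\setminus J}\theta_l(y)=0$ everywhere. Now apply part 1. ∎

**Lemma 4.7.** *Let $\theta$ be rich, $j\ge1$, $M_{j-1}\not\subset A_j$ and $T'_j=T_j$. Then there is a continuous $k\times k$ matrix function $R$ of the variables in $A_j\setminus\{c_j\}$ with*
$$R\mathbf 1=\mathbf 1,\qquad\theta_j=R\theta'_j,\qquad F'_{j-1}=F_{j-1}R.$$

**Proof.** Take $d\in M_{j-1}\setminus A_j$. Multiply the scalar identity $F_{j-1}\theta_j=F'_{j-1}\theta'_j$ by $F_{j-1}^*(y)$, integrate over $x_d$, and set the coordinates outside $A_j$ to zero. This gives $\theta_j=R\theta'_j$. Integration over $x_{c_j}$ gives $R\mathbf 1=\mathbf 1$.

The entries of $\theta_j$ are linearly independent in $x_{c_j}$, and therefore so are those of $\theta'_j$. The last claim follows from $(F_{j-1}R-F'_{j-1})\theta'_j=0$. ∎

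The third lemma says that the product of the mechanisms in a chain can be mixed across classes. The idea is that of Kuhn's theorem on games with perfect recall [16].

**Lemma 4.8.** *Let $1\le l_1<\dots<l_m$ be a chain. Let the positive vector $f_0$ and the matrix $L$ be continuous functions of the variables in $A_{l_1}\setminus\{c_{l_1}\}$. With entrywise products and quotients, put*
$$f_p=f_0\,\theta_{l_1}\cdots\theta_{l_p},\qquad\theta'_{l_p}=\frac{Lf_p}{Lf_{p-1}}.$$
*If $L$ is uniformly close to the identity, the $\theta'_{l_p}$ are mechanisms, and their product is $Lf_m/Lf_0$. If also $\theta$ is rich and $L$ is not everywhere diagonal, then $\theta'_{l_p}\ne\theta_{l_p}$ for all $p$.*

**Proof.** The quotient is positive and depends only on $y$ and the variables in $A_{l_p}$. It integrates to one because $\int Lf_p\,dx_{c_{l_p}}=Lf_{p-1}$. Its entry $y$ is a linear combination of the $\theta_{l_p}(y')$ whose coefficients are positive multiples of $L_{yy'}$. The last claim therefore follows from Lemma 4.6. ∎

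**Corollary 4.9.** *Let $\theta$ be rich. The target posterior is identifiable at $\theta$ if and only if some index is invariant and the last block is rigid. The target class priors are identifiable as soon as some index is invariant.*

**Proof.** Given $T_r$, the posterior, the product $F_r$ and the tuple $(\theta_0,\dots,\theta_r)$ determine each other by (1). If all indices are shifted, swapping two labels gives a different compatible tuple. The other cases follow from Theorem 4.5.

If some index is invariant, then $\rho\ge0$ and $\theta_0$ is identifiable. The priors are its averages over the observed parents of $Y$. ∎

### 4.3. Stability

The information that the data carry about the difference of two tuples is measured by
$$\Delta(\theta',\theta'')=\|T'_r-T''_r\|+\sum_{j\text{ invariant}}\|\theta'_j-\theta''_j\|.$$

**Theorem 4.10.** *Let $\theta$ be rich. Suppose that the last block is rigid and that there is no relay. Then there are a constant $C$ and a supremum-norm neighbourhood $\mathcal U$ of $\theta$ such that*
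$$\sum_{j=0}^r\|\theta'_j-\theta''_j\|\le C\,\Delta(\theta',\theta'')\qquad\text{for all }\theta',\theta''\in\mathcal U.$$

The proof of Theorem 4.5 does not give this bound, because Lemma 4.6(2) inverts a compact operator. The proof in Appendix B takes a different route. It removes the indices from last to first and inverts only finite matrices. It can get stuck only at a relay.

## 5. How fast can the target posterior be learned?

### 5.1. The estimator

Fix $s>0$ and $B>k$. Let $\Theta(s,B)$ consist of the tuples whose mechanisms are at least $1/B$ and have $s$-Hölder norm at most $B$. Let $\mathcal P$ be the set of pairs $(\sigma,\theta)\in\Theta(s,B)^2$ that agree outside $S$. Call $\theta$ *interior* if it is $C^\infty$ and satisfies both bounds strictly. Put
$$w=\max_j|A_j|,\qquad\varepsilon_n=n^{-s/(2s+w)}.$$

We observe $n$ source points $(X^i,Y^i)$ and $n$ target points $\tilde X^i$, all independent. The *risk* of an estimator $\hat\kappa$ is $E\|\hat\kappa-\kappa_\theta\|$.

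Choose a minimal supremum-norm $\varepsilon_n$-net of $\mathcal P$, restricted to the mechanisms with indices $0,\dots,r$. Let $(\hat\sigma,\hat\theta)$ maximise over this net the log-likelihood
$$\sum_{i=1}^n\Big(\log\prod_{j=0}^r\sigma'_j(X^i,Y^i)+\log T'_r(\tilde X^i)\Big),$$
and put $\hat\kappa_n=\kappa_{\hat\theta}$.

### 5.2. The trichotomy

**Theorem 5.1.** *Let $(\sigma,\theta)\in\mathcal P$ with $\theta$ rich.*

1. ***Well-posed case.** There are a constant $C$ and a neighbourhood of $\theta$ such that $\hat\kappa_n$ has risk at most $C\varepsilon_n$ at every $(\sigma',\theta')\in\mathcal P$ with $\theta'$ in that neighbourhood. If $\theta$ is interior, no estimator has a better rate uniformly on a neighbourhood, even if it is given the target labels.*
2. ***Ill-posed case.** The risk of $\hat\kappa_n$ at $(\sigma,\theta)$ tends to zero. If $\theta$ is interior, then for every $\gamma>0$ there are $c>0$ and pairs $(\sigma,\theta^n)\in\mathcal P$, with $\theta^n\to\theta$ in Hölder norm, such that for large $n$ every estimator has risk at least $cn^{-\gamma}$ at $(\sigma,\theta)$ or at $(\sigma,\theta^n)$.*
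3. ***Unidentifiable case.** If $\theta$ is interior, there is a pair $(\sigma,\theta')\in\mathcal P$ such that no estimator is consistent at both $(\sigma,\theta)$ and $(\sigma,\theta')$.*

The proof is in Appendix B. The lower bounds in parts 2 and 3 hold even if the source distribution is known exactly. The upper bounds carry over to the excess target error of the plug-in classifier, which is at most a constant times $\|\hat\kappa_n-\kappa_\theta\|$.

In Example 4.3, two features do not permit consistent adaptation. Three features permit it, but at no locally uniform polynomial rate. Four or more features give the supervised rate $n^{-s/(2s+2)}$.

## 6. Conclusions

For generic mechanisms, the difficulty of adapting without target labels is decided by the inclusions among the scopes of the label and its children, together with the positions of the invariant mechanisms. The last block decides whether the target is identifiable up to label names, and any invariant index fixes the names. Relays decide whether the missing labels cost only a constant factor or rule out all polynomial rates.

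The results assume a known graph and shift set, continuous features, and no hidden variables other than the target label. The constants depend on $\theta$, and we make no claim that the estimator can be computed efficiently.

## Appendix A. Standard tools

**Chains.** A finite partially ordered set without three pairwise incomparable elements is the union of two chains (Dilworth [6]).

**Hölder balls.** The $s$-Hölder norm bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constant, of order $s-\lceil s\rceil+1$, of the highest ones. A ball for this norm on $[0,1]^w$ is compact in the supremum norm. Its log-covering numbers are $O(\varepsilon^{-w/s})$ [29, Theorem 2.7.1].

**Maximum likelihood over a finite set.** Suppose that the true density $f$ and all densities in a finite set $\mathcal N$ take values in $[1/b,b]$. The maximum likelihood estimator over $\mathcal N$ satisfies
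$$E\|\hat f-f\|^2\le C_b\Big(\min_{g\in\mathcal N}\|g-f\|^2+\frac{1+\log|\mathcal N|}{n}\Big).$$
This follows from Bernstein's inequality and a union bound. Indeed, $\log(f/g)$ is bounded, its mean is comparable to $\|f-g\|^2$, and its variance is $O(\|f-g\|^2)$. See [7] for more general versions.

**Lower bounds.** If two sampling distributions have total variation distance $\tau$ and their posteriors have distance $u$, every estimator has risk at least $u(1-\tau)/2$ at one of them. We also use Fano's inequality with the Varshamov–Gilbert bound as in [28, Section 2.6].

## Appendix B. Proofs

### Proof of Proposition 3.4

(1) The $C^m$ tuples form an open subset of a closed affine subspace of a Fréchet space, and hence a Baire space. Tuples of polynomial functions are dense: approximate each mechanism, then restore its normalisation by an additive correction. In the same way, $\Sigma_d$ has a countable dense set of polynomial functions. The second condition of Definition 3.3 is open and dense.

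Let $\hat\xi$ extend $\xi$ by the value $1$ at an additional point. A polynomial in $\xi$ of degree at most $N$ is a bounded linear functional of $\hat\xi^{\otimes N}$. Fix $d$, $N$, a rational $\epsilon>0$, and $\xi_*$ in the countable dense set. Consider the set of $\theta$ for which $\hat\xi_*^{\otimes N}$ is at supremum distance less than $\epsilon$ from
$$\mathrm{span}\{\hat\xi_d(t)^{\otimes N}:t\in[0,1]\}.$$
This set is open. It suffices to show that it is dense.

Let $\theta$ be polynomial. Let $\mathcal V$ be the affine space of normalised, not necessarily positive, polynomial functions on $K_d$ of bounded degree. Choose the degree bound so that $\mathcal V$ contains $\xi_*$ and all slices of $\theta$. Choose $\xi_1,\dots,\xi_p\in\mathcal V$ such that the $\hat\xi_i^{\otimes N}$ form a basis of $\mathrm{span}\{\hat\xi^{\otimes N}:\xi\in\mathcal V\}$.

Lagrange interpolation gives a normalised polynomial tuple $\theta^\circ$, not necessarily positive, with slices $\xi_i$ at distinct points $t_i$. In the component with $c_l=d$, if there is one, normalisation is restored by adding $\prod_i(x_d-t_i)^2$ times a polynomial in the other variables.

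Consider the slices of $(1-\tau)\theta+\tau\theta^\circ$ at the $t_i$. Their tensor powers form a basis unless a certain polynomial in $\tau$ vanishes. It does not vanish at $\tau=1$. Hence they form a basis for arbitrarily small $\tau>0$, and their span then contains $\hat\xi_*^{\otimes N}$.

(2) Let $\zeta(t)\in C(K_d)$ be the slice of the sheets. Then $\zeta(t)-\zeta(0)$ is a Brownian motion in $C(K_d)$ whose law at time one has full support. The variables $2^{n/2}(\zeta(2^{-n})-\zeta(0))$ all have this law. So they visit each non-empty open set infinitely often with positive probability, and with probability one by the zero-one law. Thus they are almost surely dense.

We have $\xi_d(t)=\nu(\zeta(t))$, where $\nu$ exponentiates and normalises. In the component with $c_l=d$, the normalising factor is held at its realised value. The map $\nu$ is real analytic from $C(K_d)$ onto $\Sigma_d$.

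Let a polynomial $\Psi$ vanish at all slices. The lowest non-zero Taylor term of $\Psi\circ\nu$ at $\zeta(0)$, if there were one, would vanish on a dense set. Hence $\Psi\circ\nu=0$. The second condition of Definition 3.3 clearly holds almost surely. ∎

### Proof of Theorem 4.5

We write $x^a$ for $x$ with coordinate $a$ replaced by another value $x'_a$. The points $x^c$ and $x^{ac}$ are defined similarly.

**Part 1.** Let $T'_r=T_r$.

*Step 1: if $\theta'_j=\theta_j$, then $F'_j=F_j$.* For $j=0$ this is trivial. For $j\ge1$ we have $(F'_{j-1}-F_{j-1})\theta_j=0$, and the entries of $\theta_j$ are linearly independent in $x_{c_j}$.

*Step 2: if $F'_i=F_i$, then $F'_\beta=F_\beta$ for the last index $\beta$ of the block of $i$.* Suppose that $i<\beta$. Let $j>i$ be the least index with $M_i\not\subset A_j$, so that $j\le\beta$. Take $d\in M_i\setminus A_j$ and put $J=\{i+1,\dots,j-1\}$. Then $d\in A_l$ for all $l\in J$.

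Lemma 4.7 gives $F'_{j-1}=F_{j-1}R$, where $R$ does not depend on $x_d$. Therefore
$$\int F_{j-1}(R-I)\,dx_J=F'_i-F_i=0.$$
Lemma 4.6(2), applied to each column, gives $R=I$. Hence $F'_j=F_j$. Repeat the argument with $j$ in place of $i$.

*Step 3: if $i<j<m$ is a triangle, then $F'_j$ equals $F_j$ up to a fixed permutation of the labels.* Apply Lemma 4.7 to the index $m$ and integrate over $J=\{j+1,\dots,m-1\}$. This gives
$$F'_j=F_j\bar R,\qquad\bar R_{yz}=\int R_{yz}\prod_{l\in J}\theta_l(y)\,dx_J,\qquad\bar R\mathbf 1=\mathbf 1.$$
Fix a column $z$. Put $\psi=F'_j(z)$ and $\mu_y=F_{j-1}(y)\bar R_{yz}$, so that $\psi=\sum_y\theta_j(y)\mu_y$.

For $d\in(A_i\cup A_j)\setminus A_m$, the matrix $R$ does not depend on $x_d$. With the other coordinates fixed, $\mu_y$ is therefore a polynomial in $\xi_d(x_d)$. It does not involve $\theta_j$, and it involves $\theta_i$ only through the factor $\theta_i(x,y)$.

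Choose $a\in A_i\setminus A_j$ and put $c=c_j$. The factor $F'_{j-1}$ does not depend on $x_c$, and $\theta'_j$ does not depend on $x_a$. Hence
$$\psi(x)\psi(x^{ac})=\psi(x^a)\psi(x^c).$$
Take $x'_c\ne x_c$ and vary some $d\in A_j\setminus A_m$. If $d=c$, the values at $x^c$ and $x^{ac}$ are constants in this variation. Otherwise $x$ and $x^c$ give distinct points of the slice of $\theta_j$. In both cases we may replace $\theta_j(x,\cdot)=\theta_j(x^a,\cdot)$ by an arbitrary positive probability vector and leave everything else unchanged. This yields
$$\mu_y(x)\psi(x^{ac})=\mu_y(x^a)\psi(x^c)\quad\text{for every }y.$$
Since $\psi>0$, it follows that
$$\mu_y(x)\mu_{y'}(x^a)=\mu_{y'}(x)\mu_y(x^a)\quad\text{for all }x,\ x'_a,\ y,\ y'.$$

Now take $x'_a\ne x_a$ and vary some $d\in A_i\setminus A_m$. In the same way, we may replace $\theta_i(x,\cdot)$ by an arbitrary positive probability vector without changing the values at $x^a$. Hence $\mu_y(x)\mu_{y'}(x^a)=0$ for $y\ne y'$. Letting $x'_a\to x_a$ shows that each column of $\bar R(x)$ has at most one non-zero entry.

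The rows sum to one, so $\bar R(x)$ is a permutation matrix. By continuity it is constant.

*Conclusion.* Apply Step 1 or Step 3 in the last rigid block. Relabel $\theta'$ if necessary, and apply Step 2. Then $F'_\rho$ equals $F_\rho$ up to a permutation $\pi$. By (1), the same holds for all mechanisms with index at most $\rho$. If some index is invariant, Step 1 gives $\theta'_0=\theta_0$. The second condition of Definition 3.3 then forces $\pi$ to be the identity.

**Part 2.** Every block $\{\alpha,\dots,\beta\}$ after $\rho$ is shifted and splits into two chains. Let the first chain contain $\alpha$, and let $f$ and $g$ be the entrywise products of the mechanisms in the two chains. Put $F=F_{\alpha-1}$, with $F_{-1}=\mathbf 1^\top$ and $M_{-1}=\emptyset$, and let $D=\operatorname{diag}F$. Then $T_\beta=f^\top Dg$.

Let $F'$ and $L$ be functions of the variables in $M_{\alpha-1}$, close to $F$ and $I$ respectively, such that
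$$L\mathbf 1=\mathbf 1,\qquad F'L=F.\tag{2}$$
Put $D'=\operatorname{diag}F'$ and $\tilde L=D'^{-1}L^{-\top}D$. Then $\tilde L\mathbf 1=\mathbf 1$.

Lemma 4.8 with $f_0=\mathbf 1$ gives new mechanisms for the two chains, with products $Lf$ and $\tilde Lg$. If $\alpha=0$, we treat the first chain by putting $\theta'_0=L\theta_0$, which sums to one by (2), and using $f_0=\theta_0$ for its remaining indices. In either case
$$(Lf)^\top D'(\tilde Lg)=f^\top Dg=T_\beta.$$

Leave all blocks before that of $j$ unchanged. In the block of $j$, take
$$F'=F,\qquad L=I+\varepsilon D^{-1}(e_1-e_2)(e_1-e_2)^\top.$$
Then (2) holds and $\tilde L=L^{-1}$. Neither matrix is diagonal, so $\theta'_j\ne\theta_j$ by Lemma 4.8 if $j\ge1$. For $j=0$ this follows from $\theta_0(\cdot,1)\ne\theta_0(\cdot,2)$.

In each later block, let $F'$ be the product of the mechanisms constructed so far. It satisfies $F'\mathbf 1=F\mathbf 1$, so (2) holds with
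$$L=I+\frac{\mathbf 1(F-F')}{F\mathbf 1}.$$
We arrive at $T'_r=T_r$. All operations are rational with denominators bounded away from zero, which gives the stated continuity. ∎

### Proof of Theorem 4.10

**Reduction to a linear estimate.** Put $\eta_j=(\theta'_j-\theta''_j)/\theta_j$, $H_j=\sum_{l\le j}\eta_l$ and
$$\delta=\Big\|\sum_yF_r(y)H_r(y)\Big\|+\sum_{j\text{ invariant}}\|\eta_j\|.$$
Constants below depend only on $G$, $S$ and $\theta$. For $j\ge1$ we have $\int\theta_j(y)\eta_j(y)\,dx_{c_j}=0$, and therefore
$$\int F_j(y)H_j(y)\,dx_{c_j}=F_{j-1}(y)H_{j-1}(y).\tag{3}$$
In particular, $\|\eta_l\|\le C\|H_j\|$ for $l\le j$.

If $\mathcal U$ has small radius $u$, telescoping the product shows that $T'_r-T''_r$ differs from $\sum_yF_r(y)H_r(y)$ by at most $Cu\sum_j\|\eta_j\|$ in norm. It therefore suffices to prove $\|H_r\|\le C\delta$ and then choose $u$ small.

**Notation.** Write $f\approx g$ if $\|f-g\|\le C\delta$. Let $E_U$ average over the coordinates outside $U$. Say that $f$ *lives on* $U$ if $f\approx E_Uf$. A function that lives on $U$ and on $U'$ lives on $U\cap U'$.

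For $h$ and $d$ as in Lemma 4.6, we have the following rule:
$$\text{if }\sum_yh(y)v_y\approx b\text{ and each }v_y\text{ lives on }V\setminus\{d\},\text{ then }v_y\approx\int b\,h^*(y)\,dx_d.\tag{4}$$

By (3), $\sum_yF_j(y)H_j(y)\approx0$ for every $j$. Rule (4) with $h=\theta_j$ and $d=c_j$ then shows that
$$H_j\approx0\quad\text{if } j\text{ is invariant}.\tag{5}$$
For $j=0$ this is immediate. We may thus assume that $r$ is shifted.

When $x^a$ or $x^c$ occurs, norms also integrate over the replacement values, restricted to $|x'_a-x_a|\ge1/4$ and $|x'_c-x_c|\ge1/4$. Fix $j$ and a class $y$, and write $\Lambda_z=F_j(z)/F_j(y)$ for $z\ne y$.

**Claim.** *Let $a,d\in A_i$ with $i\le j$. If $v$ lives on $V\setminus\{d\}$ and $(v\Lambda_z)(x)\approx(v\Lambda_z)(x^a)$, then $v\approx0$.*

We may assume that $v$ does not depend on $x_d$. Suppose first that $a\ne d$. Clearing denominators and varying $d$ shows that $\Lambda_z(x)$ and $\Lambda_z(x^a)$ are linearly independent functions of $x_d$. By compactness, their Gram matrix is uniformly positive definite. The claim follows by integrating over $x_d$ first.

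If $a=d$, then $\Lambda_z$ is non-constant in $x_a$ for every value of the other coordinates, by Lemma 4.6. Hence the restricted integral $\iint(\Lambda_z(x)-\Lambda_z(x^a))^2\,dx_a\,dx'_a$ is positive, and uniformly so by compactness. The claim follows again.

**States.** A *state* consists of an index $j<r$, sets $U,U'\subset V$, and functions $\Phi_{yz}$ for $y\ne z$, such that:

- **(a)** $F_j(y)H_j(y)\approx\sum_{z\ne y}(\Phi_{zy}-\Phi_{yz})$ for all $y$.
- **(b)** $\Phi_{yz}/F_j(y)$ lives on $U$, and $\Phi_{yz}/F_j(z)$ lives on $U'$.
- **(c)** $\|H_r\|\le C(\delta+\|\Phi\|)$.
- **(d)** The indices after $j$ are shifted and split into two chains. All scopes in the first chain contain $U$, and all scopes in the second contain $U'$.

One can think of $\Phi_{yz}$ as mass moved from class $y$ to class $z$. Replacing $\Phi$ by $-\Phi^\top$ exchanges the roles of $U$ and $U'$. In every state,
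$$M_j\not\subset U\cap U'.\tag{6}$$
Otherwise the last block would lie after $j$, and by (d) it would not be rigid.

We construct a state with index $r-1$. We then show that in any state either $\Phi\approx0$, or $j\ge1$ and there is a state with index $j-1$. By (c), this proves the theorem.

**The first state.** The last block is rigid and $r$ is shifted, so $r$ is adjacent to an earlier index. Take $d\in M_{r-1}\setminus A_r$. We have
$$\sum_yF_{r-1}(y)\theta_r(y)\eta_r(y)\approx-\sum_zF_{r-1}(z)H_{r-1}(z)\theta_r(z).\tag{7}$$
Apply (4) with $h=F_{r-1}$, followed by $E_{A_r}$. This gives
$$\theta_r(y)\eta_r(y)\approx-\sum_zN_{yz}\theta_r(z),$$
where $N$ is a function of the variables in $A_r\setminus\{c_r\}$. Integration over $x_{c_r}$ gives $N\mathbf 1\approx0$. Substitute into (7) and apply (4) with $h=\theta_r$ and $d=c_r$. We obtain
$$F_{r-1}(z)H_{r-1}(z)\approx\sum_yF_{r-1}(y)N_{yz}.$$
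So $\Phi_{yz}=F_{r-1}(y)N_{yz}$, $U=A_r\setminus\{c_r\}$ and $U'=V$ form a state. Its chains are $\{r\}$ and $\emptyset$.

**Shrinking the sets.** In any state, (a) can be written as
$$F_j(y)H_j(y)\approx\sum_zF_j(z)v_{yz},\tag{8}$$
where $v_{yz}=-\Phi_{yz}/F_j(z)$ for $z\ne y$ and $v_{yy}=\sum_{z\ne y}\Phi_{zy}/F_j(y)$. All $v_{yz}$ live on $U'$.

Suppose that $M_j\not\subset U'$. Let $I=\{l\le j:A_l\not\subset U'\}$, and let $W$ be the union of the scopes of $I$. Put $g=\prod_{l\in I}\theta_l$ and $f=F_j/g$. The function $f$ depends only on variables in $U'$. Divide (8) by $f(y)$ and move the terms $\eta_l$ with $l\notin I$ to the right. This gives
$$g(y)\sum_{l\in I}\eta_l(y)\approx\sum_zg(z)u_{yz}.$$
Here all $u_{yz}$ live on $U'$, and $u_{yz}=v_{yz}f(z)/f(y)$ for $z\ne y$. Rule (4) with $d\in W\setminus U'$ yields
$$\frac{\Phi_{yz}}{F_j(y)}=-\frac{g(z)}{g(y)}u_{yz}\approx-\frac{g(z)}{g(y)}\int g(y)g^*(z)\sum_{l\in I}\eta_l(y)\,dx_d.\tag{9}$$
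The right side depends only on variables in $W$. Thus $U$ may be replaced by $U\cap W$.

Apply this operation and its mirror image until nothing changes. Afterwards the state also satisfies:

- **(e)** If $M_j\not\subset U'$, every element of $U$ lies in a scope $A_l\not\subset U'$ with $l\le j$. The same holds with $U$ and $U'$ exchanged.

**Case 1: $j$ is invariant.** By (5), $\eta_l\approx0$ for all $l\le j$. By (6), formula (9) or its mirror image applies. Hence $\Phi\approx0$.

**Case 2: some $A_i$ with $i\le j$ is contained in neither $U$ nor $U'$.** Take $a\in A_i\setminus U$ and $d\in A_i\setminus U'$. For $z\neq y$, property (b) says that $v_{yz}$ lives on $U'$ and $v_{yz}\Lambda_z$ lives on $U$. The Claim gives $\Phi\approx0$.

In the remaining cases $j$ is shifted, and by symmetry we may assume $A_j\subset U$. Then $j$ can be added to the first chain. We must have $j\ge1$, since otherwise no block would be rigid.

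**Case 3: $c_j\notin U'$.** Put $\tilde\Phi_{yz}=F_{j-1}(z)\,E_{U'}\big(\Phi_{yz}/F_j(z)\big)$. This function does not depend on $x_{c_j}$, and $\Phi_{yz}\approx\tilde\Phi_{yz}\theta_j(z)$.

Integrating (a) over $x_{c_j}$ gives (a) for $j-1$ and $\tilde\Phi$. Multiply that relation by $\theta_j(y)$ and subtract it from the original one. We obtain
$$\theta_j(y)\eta_j(y)\approx\sum_{z\ne y}\frac{\tilde\Phi_{yz}}{F_{j-1}(y)}\big(\theta_j(y)-\theta_j(z)\big).$$
By (4) with $h=\theta_j$ and $d=c_j$, the function $\tilde\Phi_{yz}/F_{j-1}(y)$ lives on $A_j\setminus\{c_j\}$. Hence $j-1$, $A_j\setminus\{c_j\}$, $U'$ and $\tilde\Phi$ form a state.

**Case 4: $c=c_j\in U'$.** Among $A_0,\dots,A_j$, only $A_j$ contains $c$, and $A_j\subset U$. So (e) forces $M_j\subset U$. By (6), $M_j\not\subset U'$. By (e) again, every element of $M_j$ lies in a scope $A_l\not\subset U'$ with $l\le j$. Applied to $c$, this gives some $d\in A_j\setminus U'$.

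All scopes after $j$ contain $c$, and the indices $j,\dots,r$ are shifted and form two chains. Since $j$ is not a relay, there is some $a\in M_j\setminus A_j$. It lies in a scope $A_i\not\subset U'$ with $i<j$. The variables $a$, $c$ and $d$ are distinct.

Replace each $v_{yz}$ by $E_{U'}v_{yz}$, which does not depend on $x_d$. By (8),
$$H_j(y)\approx\chi:=v_{yy}+\sum_{z\ne y}v_{yz}\Lambda_z.$$
No term of $H_j$ depends on both $x_a$ and $x_c$. Therefore
$$\chi(x)-\chi(x^a)-\chi(x^c)+\chi(x^{ac})\approx0.\tag{10}$$

*Suppose that some scope $A_l$ with $l<j$ contains both $a$ and $d$.* Then the constant $1$ and the $4(k-1)$ functions $\Lambda_z$ at the four points in (10) are linearly independent in $x_d$.

To see this, vary $d$. The ratios $\theta_l(z)/\theta_l(y)$ at $x$ and $x^a$ become free positive numbers $p_z,p'_z$. The ratios $\theta_j(z)/\theta_j(y)$ at $x$ and $x^c$ become free positive numbers $q_z,q'_z$. The functions turn into positive multiples of the distinct monomials $1$, $p_zq_z$, $p'_zq_z$, $p_zq'_z$ and $p'_zq'_z$.

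By compactness, the Gram matrix is uniformly positive definite. So (10) gives $v_{yz}\approx0$ for $z\ne y$.

*Suppose that no such scope exists.* Then the ratio $\Lambda_z(x^a)/\Lambda_z(x)=\Lambda_z(x^{ac})/\Lambda_z(x^c)$ does not depend on $x_d$. So the left side of (10) is a combination of $1$, the $\Lambda_z(x)$ and the $\Lambda_z(x^c)$, with coefficients that do not depend on $x_d$.

As before, these functions have a uniformly positive definite Gram matrix. The coefficient of $\Lambda_z(x)$ gives
$$(v_{yz}\Lambda_z)(x)\approx(v_{yz}\Lambda_z)(x^a).$$
The Claim, applied to $a$ and an element of $A_i\setminus U'$, gives $v_{yz}\approx0$.

In both situations $\Phi\approx0$. ∎

### Proof of Theorem 5.1

**Upper bounds.** Let $(\sigma',\theta')\in\mathcal P$ generate the data. Complete every element of the net by the true mechanisms that do not involve $Y$. This does not change the maximiser of the likelihood. Apply the maximum likelihood bound of Appendix A to the joint density of one source point and one target point. The net has log-cardinality $O(n\varepsilon_n^2)$, so the expected $L^2$ error is $O(\varepsilon_n)$.

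All mechanisms are bounded above and below. Taking marginals and quotients is therefore Lipschitz in $L^2$, and
$$E\,\Delta(\hat\theta,\theta')\le C\varepsilon_n\quad\text{uniformly on }\mathcal P.\tag{11}$$

In the well-posed and ill-posed cases, $\Delta(\cdot,\theta)$ vanishes only at $\theta$, by Theorem 4.5. By compactness, it is bounded below on $\Theta(s,B)$ outside any open neighbourhood of $\theta$. Together with (11), this proves consistency.

In the well-posed case, take an open $\mathcal U$ as in Theorem 4.10, and let $2b>0$ be the corresponding lower bound. Suppose that $\theta'\in\mathcal U$ and $\Delta(\theta',\theta)<b$. If $\hat\theta\in\mathcal U$, Theorem 4.10 applies. If not, then $\Delta(\hat\theta,\theta')\ge b$. In both cases
$$\|\hat\kappa_n-\kappa_{\theta'}\|\le C\Delta(\hat\theta,\theta'),$$
and (11) gives the rate.

**Lower bound with target labels.** This is the standard construction. Choose $j$ with $|A_j|=w$. Add to $\theta_j(\cdot,1)$ of order $h^{-w}$ disjoint smooth bumps of width $h$ and height $bh^s$, with arbitrary signs and a small constant $b$. For $j\ge1$, let each bump integrate to zero in $x_{c_j}$. For $j=0$, subtract the same bumps from $\theta_0(\cdot,2)$. If $j$ is invariant, make the same change in the source.

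The odds $F_r(1)/F_r(2)$ change pointwise by the order of the perturbation. By the Varshamov–Gilbert bound, there are $\exp(\Omega(h^{-w}))$ sign patterns whose posteriors are $\Omega(bh^s)$ apart. The Kullback–Leibler divergences between the fully labelled samples are $O(nb^2h^{2s})$. Fano's inequality with $h=n^{-1/(2s+w)}$ gives the lower bound $\Omega(\varepsilon_n)$.

**Lower bound in the presence of a relay $l$.** Fix a non-zero smooth function $\varphi$ with compact support in $(0,1)$. For large $\omega$, put $\varepsilon=\omega^{-\lceil s\rceil-1}$ and
$$R=I+\varepsilon\,\varphi(x_{c_l})\cos(\omega x_{c_l})\,e_1(e_2-e_1)^\top.$$
Then $R\mathbf 1=\mathbf 1$, and $R\to I$ in $C^{\lceil s\rceil}$.

Split $\{l,\dots,r\}$ into two chains, the first of which contains $l$. Make three changes:

- Replace $\theta_l(y)$ by $\tilde\theta_l(y)=(F_lR)(y)/F_{l-1}(y)$. This has the right arguments because $A_l=M_l$.
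- Apply Lemma 4.8 to the rest of the first chain, with $f_0=F_l^\top$ and $L=R^\top$.
- Apply Lemma 4.8 to the second chain, with $f_0=\mathbf 1$ and $L=R^{-1}$. This is allowed because all its scopes contain $c_l$.

Let $f$ be the entrywise product of $F_{l-1}^\top$ and the original first chain, and let $g$ be the product of the original second chain. The changes replace $f$ by $R^\top f$ and $g$ by $R^{-1}g$. So they preserve $T_r=f^\top g$ exactly.

It remains to normalise $\tilde\theta_l$. Since $\theta$ is smooth, repeated integration by parts gives
$$\int\tilde\theta_l\,dx_{c_l}=1+O(\omega^{-N})\quad\text{in }C^{\lceil s\rceil},\text{ for every }N.$$
Divide $\tilde\theta_l$ by this integral and call the resulting tuple $\theta'$. Only shifted mechanisms have changed, and $\theta'\to\theta$ in Hölder norm. So $(\sigma,\theta')\in\mathcal P$ for large $\omega$.

For every $N$, uniformly in $x$,
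$$T'_r-T_r=O(\omega^{-N}),\qquad F'_l-F_l=F_l(R-I)+O(\omega^{-N}).$$
By (1), $\|F'_r-F_r\|\ge\|F'_l-F_l\|=\Omega(\varepsilon)$. Hence $\|\kappa_{\theta'}-\kappa_\theta\|=\Omega(\varepsilon)$.

Choose $\omega$ such that $\varepsilon=n^{-\gamma}$, and put $\theta^n=\theta'$. The total variation distance between the two samples is $O(n\omega^{-N})$, which tends to zero if $N$ is large enough. The two-point bound of Appendix A completes the proof of part 2.

**The unidentifiable case.** Swap two labels if all indices are shifted. Otherwise use Theorem 4.5(2) with $j=r$ and small $\varepsilon$. The resulting pair lies in $\mathcal P$, gives the same distribution of the data, and has a different posterior. ∎
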